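# Exact Regret Asymptotics for Bayesian Optimisation in Hyperharmonically Expanding Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The HuBO algorithm of Tran-The et al. searches an unknown domain by enlarging a box at speed $t^\alpha$. We determine, with its leading constant, the least expected regret that any algorithm can achieve against the best point of the current box. The constant is the smallest density of a design whose posterior variance is below one threshold everywhere, and below a second threshold when only the points behind the moving boundary are used. Both thresholds are explicit in $\alpha$. The lower bound holds for Squared Exponential and Matérn kernels whenever the volume grows as $t^\theta$ with $0<\theta<1$. A screened variant of HuBO matches it once $\theta$ exceeds $1/2$ for the Squared Exponential kernel, or $(\nu+d)/(2\nu+d)$ for Matérn kernels.

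## 1 Introduction

When no search space is known in advance, Bayesian optimisation (BO) can start from a small box and enlarge it. In HuBO [1], each face advances by order $t^\alpha$ at iteration $t$, and GP-UCB selects a point of the current box. The volume $V_t$ grows as $t^\theta$, where $\theta=d(1+\alpha)$. For the Squared Exponential (SE) kernel, the regret bound in [1] is $T^{(1+\theta)/2}$ up to logarithms.

We ask what the expansion itself costs: **how many evaluations must be spent on each new unit of volume, and does the speed of the boundary matter?** The answer is a number $\Lambda(\theta,\theta/|\alpha|)$, defined by a deterministic design problem. Each of these evaluations costs about $\sqrt{2\log V_T}$, and in the range given in the abstract,

$$\inf_{\text{algorithms}}\mathbb E R_T=\big(\Lambda(\theta,\theta/|\alpha|)+o(1)\big)\,V_T\sqrt{2\log V_T}.$$

The paper makes three contributions.

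- We prove the lower bound for all adaptive algorithms, and introduce an algorithm, S-HuBO, that approaches it.
- We prove that $\Lambda$ is continuous, so the formula has no exceptional values of $\alpha$. We also compute $\Lambda$ in the limit of large noise.
- We show that a slowly moving boundary can strictly increase the constant, and that HuBO misses the optimal constant when the noise is large.

## 2 Related Work

Expanding search spaces were studied in [2, 3], and [1] obtained sub-linear rates by adapting the GP-UCB analysis [4]. These works give no lower bounds. On a fixed domain, near-$\sqrt T$ Bayesian regret is known for smooth kernels [5, 6]. The sharpest such result we know is $O(\sqrt T\log\log T)$ for the SE kernel [7]. These results treat the domain as a constant, whereas its growth produces our leading term. Wüthrich et al. [8] treat large domains, for noiseless simple regret. Regret against the best currently available arm appears in bandits with arriving arms [9, 10].

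Exact regret constants go back to Lai and Robbins [11]. The closest result in spirit is [12], where the constant for a fixed finite linear bandit solves a design problem with variance constraints. Designs with uniformly small GP variance are studied in robotic sensing [13, 14]. We know of no earlier exact constant for expanding domains, and no earlier appearance of the one-sided constraint in a regret bound.

We borrow the use of information gain on small cubes from [15, 6]. The genericity argument in Lemma 5 follows the style of [16].

## 3 Preliminaries

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. The kernel is isotropic with $k(0)=1$, and is either Matérn with smoothness $\nu>0$ or SE (written $\nu=\infty$). Its spectral density $S$ satisfies $k(x)=\int e^{2\pi i\omega\cdot x}S(\omega)\,d\omega$, and its RKHS norm is $\|g\|^2=\int|\hat g|^2/S$. A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$.

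A *design* is a finite multiset $D\subset\mathbb R^d$. Write $k_D$ and $\sigma_D^2$ for the posterior covariance and variance after one observation at each of its points. We use the standard identities

$$\sigma_D^2(x)=\min_a\Big\{\operatorname{Var}\Big(f(x)-\sum_{z\in D}a_zf(z)\Big)+\sigma^2\sum_{z\in D}a_z^2\Big\}=\max_g\Big\{2g(x)-\|g\|^2-\sigma^{-2}\sum_{z\in D}g(z)^2\Big\}.\tag{1}$$

The maximum is attained at $g=k_D(x,\cdot)$. Let $\mathcal F_t$ be the history after $t$ iterations, including internal randomness. Let $\mu_t$ and $\sigma_t^2$ be the corresponding posterior mean and variance.

Set $H=\min(\nu,1)/2$ and $\theta_0=(\nu+d)/(2\nu+d)$, with $\theta_0=1/2$ for SE.

## 4 Problem Setup and S-HuBO Algorithm

We use the expansion rule of [1] with a fixed centre:

$$\mathcal X_t=[-r_t,r_t]^d,\qquad r_t=r_0\Big(1+\sum_{j\le t}j^\alpha\Big),\qquad -1<\alpha<-1+\tfrac1d .$$

Thus $\theta=d(1+\alpha)\in(0,1)$ and $V_t=(2r_t)^d\asymp t^\theta$. Put $u_t=\sqrt{2\theta\log t}\sim\sqrt{2\log V_t}$. An algorithm chooses $x_t\in\mathcal X_t$, and its regret is

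$$R_T=\sum_{t\le T}\big(M_t-f(x_t)\big),\qquad M_t=\max_{\mathcal X_t}f .$$

The analysis in [1] assumes a global maximiser, and bounds $M_t-f(x_t)$ once the box contains it. Under the prior, $f$ is almost surely unbounded (Lemma 1), so we use $M_t$ directly. We omit the bounded translation step of [1] so that the benchmark does not depend on the algorithm.

**Design density.** For $v,w>0$, call $D$ *$(v,w)$-admissible* for a set $A$ if

$$\sigma_D^2(x)\le v\quad\text{and}\quad\sigma^2_{D\cap\{z:\,z_1\le x_1\}}(x)\le w\qquad\text{for all }x\in A.$$

We call these the *interior* and *frontier* constraints. Let $N_\ell(v,w)$ be the least size of an admissible design for $[0,\ell]^d$. It is finite, since a fine grid with enough repetitions is admissible. Define

$$\Lambda(v,w)=\inf_{\ell\in\mathbb N}\frac{N_\ell(v,w)}{\ell^d}=\lim_{\ell\to\infty}\frac{N_\ell(v,w)}{\ell^d}.$$

The limit equals the infimum because tiling gives $N_\ell\le\lceil\ell/\ell'\rceil^dN_{\ell'}$.

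**Theorem 1 (Continuity).** *The function $\Lambda$ is continuous on $(0,\infty)^2$.*

The following heuristic motivates the thresholds. A unit region with posterior variance $v$ hides a new record with probability about $T^{-\theta/v}$. A record missed in the interior is missed for about $T$ iterations, which suggests $v=\theta$. A new region stays near the boundary for about $T^{|\alpha|}$ iterations. During that time it can be sampled from one side only, which suggests $w=\theta/|\alpha|$.

**The schedule.** Fix $\varepsilon>0$. By Theorem 1, choose $v<\theta$, $w<\theta/|\alpha|$ and a $(v,w)$-admissible design for a cube, with density at most $\Lambda(\theta,\theta/|\alpha|)+\varepsilon$. Repeat it periodically. There is a range $\varrho$ such that, at every $x$, the points within distance $\varrho$ suffice for both constraints.

For each signed coordinate vector $e$, orient this periodic design along $e$ and keep its points inside the cone $K_e=\{x:\langle x,e\rangle=|x|_\infty\}$. Within distance $\varrho+1$ of the cone boundaries, add a fine grid with repetitions. Choose the grid so that rounding the coordinates of $x$ towards zero gives a location whose observations alone reduce the variance at $x$ to at most $\min(v,w)$.

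Call the resulting multiset $Z$, and let $Z_t=Z\cap\mathcal X_t$. The added grid has $O(r_t^{d-1})$ points in $\mathcal X_t$. Hence

$$|Z_t|\le\big(\Lambda(\theta,\theta/|\alpha|)+\varepsilon+o(1)\big)V_t,\qquad 
\sigma^2_{Z_t}(x)\le\begin{cases}w,&|x|_\infty\le r_t,\\ v,&|x|_\infty\le r_t-\varrho.\end{cases}\tag{2}$$

**Algorithm 1 (Screened HuBO, or S-HuBO).** The parameters are $Z$, a threshold $\eta>0$, and $\beta_t=(6+4d/H)\log t$. At iteration $t$:

1. If some scheduled evaluation in $Z_t$ has not been made, make one, following a fixed order.
2. Otherwise, let $\tilde\mu_t$ be the posterior mean given only the scheduled observations. Query a maximiser of $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$ over
$$A_t=\{0\}\cup\{x\in\mathcal X_t:\tilde\mu_t(x)\ge\eta u_t\}.$$

### 4.1 Convergence Analysis

The proofs are in the Supplementary Material.

**Theorem 2 (Cumulative Regret of S-HuBO).** *Let $\theta_0<\theta<1$. For every $\varepsilon>0$ and all sufficiently small $\eta$, S-HuBO satisfies*
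$$\limsup_{T\to\infty}\frac{\mathbb ER_T}{V_Tu_T}\le\Lambda(\theta,\theta/|\alpha|)+\varepsilon .$$

**Theorem 3 (Lower Bound).** *Let $0<\theta<1$. Every algorithm, even one that is randomised and knows $T$, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{V_Tu_T}\ge\Lambda(\theta,\theta/|\alpha|).$$

**Exact regret.** Together these theorems prove the formula in the Introduction for every $\theta\in(\theta_0,1)$.

## 5 The Constant in Large Noise

Define the smoothing and filtering errors

$$e_s(\lambda)=\int\frac{S}{1+\lambda S}\,d\omega,\qquad e_f(\lambda)=\frac1\lambda\int\log(1+\lambda S)\,d\omega .$$

Both decrease continuously and strictly from $1$ to $0$, and $e_f>e_s$ for $\lambda>0$. Let $\lambda^*(v,w)$ be the least $\lambda\ge0$ with $e_s(\lambda)\le v$ and $e_f(\lambda)\le w$.

**Theorem 4 (Spectral Formula).** *For every $\sigma$, we have $\Lambda(v,w)\ge\sigma^2\lambda^*(v,w)$. As $\sigma\to\infty$, $\Lambda(v,w)/\sigma^2\to\lambda^*(v,w)$.*

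In particular, the constant in Theorem 3 is positive.

**Theorem 5 (Cumulative Regret of HuBO).** *Let $0<\theta<1$ and $b\ge1$. Run GP-UCB on $\mathcal X_t$ with $2b\log t\le\beta_t=O(\log t)$ for large $t$. Then*
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{V_Tu_T}\ge\Lambda(\theta/b,\theta/b).$$

The choice of $\beta_t$ in [1], with polynomial weights $\pi_t$, allows $b=2d$. By Theorem 4, this lower bound strictly exceeds $\Lambda(\theta,\theta/|\alpha|)$ for all large $\sigma$.

## 6 Discussion

**On the speed of the boundary.** The frontier constraint is vacuous when $\alpha\ge-d/(d+1)$, since then $\theta/|\alpha|\ge1$. For slower boundaries it can determine the constant. For the SE kernel, with $y=\lambda S(0)$,
$$e_s=-\operatorname{Li}_{d/2}(-y)/y,\qquad e_f=-\operatorname{Li}_{d/2+1}(-y)/y.$$
At $d=4$ and $\theta=0.55$, the interior constraint requires $y\approx5.0$ and the frontier constraint requires $y\approx7.7$. In large noise, the frontier therefore raises the constant by about one half.

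**On the range of $\theta$.** For $\theta\le\theta_0$ we prove only the lower bound. In that range our bound on the cost of refining a peak is no longer negligible. We do not treat $\alpha=-1$. All results are asymptotic with $d$ fixed.

## 7 Conclusion

For $\theta_0<\theta<1$, optimal BO on a hyperharmonically expanding box reduces, to first order, to a design problem with two variance constraints. The volume exponent sets the first threshold, and the speed of the boundary enters through the second. Adaptive exploration cannot improve on the best fixed schedule followed by screening.

# Supplementary Material

Section A collects auxiliary results, and Sections B–F prove Theorems 1–5. A *cell* is an integer translate of $[0,1)^d$. Constants $c,C>0$ may depend on fixed parameters, but not on $T$ or on the algorithm.

## A Auxiliary Results

We have $\int|\omega|^{2s}S<\infty$ for $0<s<\nu$. Hence $f(x)-f(y)$ has standard deviation at most $C|x-y|^H$ under the prior and under every posterior. In particular,

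$$|\sigma_D(x)-\sigma_D(y)|\le C|x-y|^H.\tag{3}$$

Let $\xi\sim\mathcal{GP}(0,k_D)$, where $D$ may be empty. Suppose that $A$ lies in a cube of side $h\le1$ and that $\sigma_D^2\le v$ on $A$. Dudley's bound gives $\mathbb E\sup_A\xi\le Ch^H$, so the Borell–TIS inequality [17] gives

$$\mathbb P\big(\sup_A\xi>Ch^H+a\big)\le e^{-a^2/2v}\qquad(a\ge0).\tag{4}$$

**Lemma 1.** *We have $\mathbb E(M_t-u_t)_+=O(1)$. For fixed $\eta\in(0,1)$, $\mathbb P(M_t<(1-\eta)u_t)=O(t^{-2})$.*

*Proof.* The first claim follows by summing (4) over $O(t^\theta)$ cells and integrating.

For the second, take a grid of spacing $t^\zeta$ in $\mathcal X_t$, with $\zeta>0$ small. It has $n\asymp t^{\theta-d\zeta}$ points. Their correlations are at most $1/t$ for large $t$, because $k$ decays exponentially. By Slepian's inequality [17], $M_t$ stochastically dominates $t^{-1/2}\xi_0+\sqrt{1-1/t}\max_{1\le i\le n}\xi_i$, with independent standard normals $\xi_i$. The probability is therefore at most
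$$e^{-t/2}+\exp\big(-t^{\theta-d\zeta-\theta(1-\eta)^2-o(1)}\big).\qquad\square$$

**Lemma 2.** *Fix $0<s<\nu$. For any query sequence, any cell $Q$ and any $\delta\in(0,1]$, at most $C\delta^{-2-d/s}\log T$ iterations $t\le T$ have $x_t\in Q$ and $\sigma_{t-1}(x_t)\ge\delta$. Consequently,*
$$\sum_{t\le T:\,x_t\in Q}\sigma_{t-1}(x_t)\le T^{\theta_0+o(1)}.$$

*Proof.* Expand $e^{2\pi i\omega\cdot x}$ in $x$ to degree $\lceil s\rceil-1$. This shows that, on a cube of side $h$, the variables $f(x)$ lie within $L^2$-distance $Ch^s$ of a space of dimension $p=p(s,d)$.

Split $Q$ into $O(\delta^{-d/s})$ cubes with $(Ch^s)^2/\sigma^2\le\frac12\log(1+\delta^2/\sigma^2)$. Suppose one cube holds $n$ of the counted queries, with Gram matrix $K$. Then
$$n\log(1+\delta^2/\sigma^2)\le\log\det(I+K/\sigma^2)\le p\log(1+T/\sigma^2)+\tfrac n2\log(1+\delta^2/\sigma^2).$$
The first inequality is the chain rule for determinants, since omitting the other queries only increases variances. The second holds because the eigenvalues after the $p$ largest sum to at most $n(Ch^s)^2$. So $n\le C\delta^{-2}\log T$.

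For the last claim, integrate $\min(T,C\delta^{-2-d/s}\log T)$ over $\delta$ and let $s\uparrow\nu$. $\square$

**Lemma 3.** *With $\beta_t$ as in Algorithm 1, with probability $1-O(t^{-2})$ we have $|f-\mu_{t-1}|\le\sqrt{\beta_t}\,\sigma_{t-1}+1/t$ on $\mathcal X_t$.*

*Proof.* Cover $\mathcal X_t$ by $O(t^{1+2d/H})$ cubes of side $t^{-2/H}$. Given $\mathcal F_{t-1}$, apply (4) to $\pm(f-\mu_{t-1})$ on each cube, with $a=\sqrt{\beta_t}\max\sigma_{t-1}$. By (3), replacing this maximum by $\sigma_{t-1}(x)$ costs $O(\sqrt{\beta_t}\,t^{-2})$. $\square$

**Lemma 4 (Locality).** *Fix $\zeta>0$, and let $D'$ be the part of $D$ within distance $T^\zeta$ of $x$. Then $\sigma^2_{D'}(x)\le\sigma_D^2(x)+o(1)$ as $T\to\infty$, uniformly over $x$ and $|D|\le T$.*

*Proof.* Take $x=0$ and $g=k_{D'}(0,\cdot)$, so that $\|g\|\le1$ and $|g|\le1$. For Matérn kernels put $g_1=g$. For SE, obtain $g_1$ by restricting $\hat g$ to $|\omega|\le\log T$. In both cases $\|g_1\|\le\|g\|$, and Cauchy–Schwarz gives $|g_1-g|\le T^{-2}$ for large $T$.

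Let $\phi$ be a smooth even probability density supported in the unit ball, and put $\chi(y)=\hat\phi(T^{-\zeta/2}y)$. Then $\chi(0)=1$ and $|\chi|\le1$. For large $T$, also $|\chi(y)|\le T^{-2}$ when $|y|\ge T^\zeta$. Hence
$$\sum_{z\in D}(\chi g_1)(z)^2\le\sum_{z\in D'}g(z)^2+O(1/T).$$

The Fourier transform of $\chi g_1$ is an average of shifts of $\hat g_1$ by at most $T^{-\zeta/2}$. On the frequencies involved, $|\nabla\log S|=O(\log T)$. Thus $\|\chi g_1\|\le(1+o(1))\|g\|$. Insert $\chi g_1$ into (1) for $D$. $\square$

## B Proof of Theorem 1

The idea is that a sparse set of extra points lowers the variance everywhere by a uniform amount. Write $D_c$ for the points of $D$ whose first coordinate is at most $c\in(-\infty,\infty]$. Let $Q=[0,1]^d$ and $\psi(z)=(1+|z|)^{-d-1}$. Put $n=d/H+3$ and fix an integer $m>n$.

**Lemma 5.** *Fix $W,v_1,\varepsilon>0$ and a closed ball $U$ disjoint from $Q$. There is $\gamma>0$ with the following property. Let $D$ satisfy $\sum_{z\in D}\psi(z)\le W$, and let $y_1,\dots,y_m$ be independent and uniform in $U$. With probability at least $1-\varepsilon$,*
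$$\max_j|k_{D_c}(x,y_j)|\ge\gamma\quad\text{for all }x\in Q\text{ and all }c\text{ with }\sigma^2_{D_c}(x)\ge v_1.$$

*Proof.* **Step 1: parametrisation.** List $D$ as $z_1,z_2,\dots$ by increasing norm. Pad the list with points at infinity, where $k$ vanishes. Since $i\psi(z_i)\le W$,
$$|z_i|\ge(i/W)^{1/(d+1)}-1.\tag{5}$$

For $p=(x,a)\in Q\times[-\sigma^{-2},\sigma^{-2}]^{\mathbb N}$, define
$$g_p(y)=k(y-x)-\sum_ia_ik(y-z_i).$$
Give this compact parameter space the metric $|x-x'|+\sum_ii^{-2}|a_i-a_i'|$.

The posterior formula gives $k_{D_c}(x,\cdot)=g_p$, where $a_i=\sigma^{-2}k_{D_c}(x,z_i)$ for $z_i\in D_c$ and $a_i=0$ otherwise. Let $P$ be the closure of the set of parameters arising from pairs $(x,c)$ with $\sigma^2_{D_c}(x)\ge v_1$. Then:

- (i) $g_p(x)\ge v_1$ for $p\in P$.
- (ii) If $p\in P$, $z_i$ is finite and $a_i\neq0$, then $g_p(z_i)=\sigma^2a_i$.
- (iii) $P$ can be covered by $C\delta^{-n}$ balls of radius $\delta\le1$, with $C$ independent of $D$.

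Only (iii) needs an argument. Assign three records to $(x,c)$:

- the nearest point $x^\circ$ of a $\delta^{1/H}$-net of $Q$;
- the set of indices $i\le1/\delta$ with $z_i\in D_c$;
- the value $\sigma^2_{D_c}(x^\circ)$, to precision $\delta^2$.

The index sets are nested in $c$, so there are $O(\delta^{-n})$ possible records. Suppose $(x,c)$ and $(x',c')$ share their records, with $c\le c'$. The kernel $k_{D_c}-k_{D_{c'}}$ is positive semidefinite with diagonal at most $1$. By Cauchy–Schwarz, its absolute value at $(x^\circ,z)$ is at most $\delta$ for all $z$. Moving $x$ or $x'$ to $x^\circ$ changes covariances by $O(\delta)$. The indices $i>1/\delta$ contribute $O(\delta)$ to the metric. So the two parameters are $O(\delta)$ apart, proving (iii).

**Step 2: compactness.** Suppose the lemma fails along a sequence of designs with $\gamma\to0$. Pass to a subsequence on which each $z_i$ converges in $\mathbb R^d\cup\{\infty\}$ and $P$ converges in the Hausdorff metric. By (5) and the exponential decay of $k$, $g_p(y)$ is jointly continuous in $p$, $y$ and $(z_i)$. Thus (5) and (i)–(iii) hold in the limit, and
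$$F(y_1,\dots,y_m)=\min_{p\in P}\max_j|g_p(y_j)|$$
converges pointwise. We obtain a contradiction by showing that the limiting $F$ is positive almost everywhere on $U^m$.

**Step 3: zeros have finite order.** The kernel is real analytic away from $0$. Far from $0$, it extends holomorphically, with exponential decay, to a strip of fixed width. By (5), $g_p$ is therefore real analytic outside the locally finite set $\{x\}\cup\{z_i:a_i\ne0\}$.

By (i) and (ii), this set contains no zero of $g_p$. So $g_p$ is analytic near each of its zeros, which makes the interior of its zero set closed. By (i) and connectedness, that interior is empty. Hence at each zero $y$ there are a multi-index $\kappa$ and a coordinate $l$ with
$$\partial^\kappa g_p(y)=0\ne\partial_l\partial^\kappa g_p(y).$$

**Step 4: counting dimensions.** Suppose $y_1,\dots,y_m\in U\setminus\{z_i\}$ are zeros of one $g_p$. For each $j$, choose $\kappa_j,l_j$ as in Step 3. Also choose a closed rational box $B_j\ni y_j$, avoiding $Q$ and all $z_i$, on which $|\partial_{l_j}\partial^{\kappa_j}g_p|$ is at least a positive rational. There are countably many such choices. Fix one, and let $P'\subset P$ consist of the parameters satisfying its derivative bounds.

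The derivatives of $k$ decay exponentially. By (5), the map $p\mapsto\partial^{\kappa_j}g_p$ is thus Lipschitz into $C(B_j)$. Take a $\delta$-net in $P'$ of size $O(\delta^{-n})$. Every tuple associated with our fixed choice lies, for some net point $p'$, in
$$\prod_j\{y\in B_j:|\partial^{\kappa_j}g_{p'}(y)|\le C\delta\}.$$
Each factor has measure $O(\delta)$, by the derivative bound along coordinate $l_j$. These tuples therefore have outer measure $O(\delta^{m-n})$, which tends to $0$. $\square$

*Proof of Theorem 1.* Fix $v_1\in(0,1)$ and $\varepsilon>0$, and put $n_0=N_1(v_1,v_1)$. Since $\Lambda$ is monotone, it suffices to find $\eta\in(0,v_1]$ such that
$$\Lambda(v-\eta,w-\eta)\le\Lambda(v,w)+3\varepsilon\qquad\text{for all }v,w\ge2v_1.$$

Choose an integer $L$ with $m/L^d\le\varepsilon$. Let $\ell$ be a multiple of $L$, and let $D$ attain $N_\ell(v,w)\le n_0\ell^d$. We have $\sum_{j\in\mathbb Z^d}\sum_{z\in D}\psi(z-j)\le C|D|$. With $W=Cn_0^2/\varepsilon$, all but a fraction $\varepsilon/n_0$ of the cubes $j+Q\subset[0,\ell]^d$ therefore satisfy $\sum_{z\in D}\psi(z-j)\le W$.

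Split $[0,\ell]^d$ into blocks of side $L$. For a block with lowest corner $q$, add $m$ uniform points from the ball of radius $1/2$ about $q-e_1$. Their first coordinates are smaller than those of all points in the block, so they count in both constraints.

Apply Lemma 5, with failure probability $\varepsilon/n_0$, to each of the $L^d$ positions of a unit cube in its block. Let $\gamma$ be the least resulting constant. For some outcome, the conclusion of the lemma holds on all but a fraction $2\varepsilon/n_0$ of the unit cubes. Give each remaining cube its own $(v_1,v_1)$-admissible design.

Adding $y$ to $D_c$ lowers the variance at $x$ by at least $k_{D_c}(x,y)^2/(1+\sigma^2)$. Variances already below $v_1$ need no improvement. So the enlarged design is $(v-\eta,w-\eta)$-admissible for $\eta=\min\{v_1,\gamma^2/(1+\sigma^2)\}$. It has at most $|D|+3\varepsilon\ell^d$ points. Let $\ell\to\infty$. $\square$

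## C Proof of Theorem 2

Take $\eta>0$ so small that
$$(1-2\eta)^2\theta/v>1,\qquad(1-2\eta)^2\theta/w>|\alpha|,\qquad\theta_0+2\eta<\theta .$$

**Scheduled iterations.** Their times and locations are deterministic. By Lemma 1, they cost at most $|Z_T|(u_T+O(1))$ in expectation. By (2), this is the claimed bound.

It remains to show that the other iterations cost $o(V_T)$. Those before $t_0=\lceil T^{\theta/2}\rceil$ cost $O(t_0u_T)$. Call an unscheduled iteration $t\ge t_0$ *good* if the event in Lemma 3 holds, $M_t\ge(1-\eta)u_t$, and $f-\tilde\mu_t\le(1-2\eta)u_t$ on $\mathcal X_t$.

**Iterations that are not good.** At an unscheduled iteration all of $Z_t$ has been evaluated, so $f-\tilde\mu_t\sim\mathcal{GP}(0,k_{Z_t})$. There are $O(t^\theta)$ cells meeting $\mathcal X_t$. Of these, $O(r_t^{d-1})=O(t^{\theta-1+|\alpha|})$ are within distance $\varrho$ of the boundary. By (2), (4) and Lemmas 1 and 3, the iteration fails to be good with probability at most
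$$O(t^{-2})+t^{\theta-(1-2\eta)^2\theta/v+o(1)}+t^{\theta-1+|\alpha|-(1-2\eta)^2\theta/w+o(1)}=O(t^{\theta-1-c}).$$
Its regret is at most $2\sup_{\mathcal X_t}|f|$. By (4), the expected excess of this quantity over $C\sqrt{\log t}$ is $O(t^{-2})$. These iterations therefore cost $o(V_T)$ in total.

**Good iterations.** Here a maximiser of $f$ on $\mathcal X_t$ belongs to $A_t$. The selection rule and Lemma 3 give
$$\Delta_t:=M_t-f(x_t)\le2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+2/t.\tag{6}$$

*Case 1: $\Delta_t>1$.* Then $\sigma_{t-1}(x_t)\ge c/\sqrt{\log T}$. By Lemma 2 and (6), each cell contributes at most a power of $\log T$.

Only cells meeting some $A_t$ with $t\ge t_0$ contribute. For a cell $Q$, $\sup_Q\tilde\mu_t$ is at most the conditional expectation of $\sup_Qf$ given the scheduled observations. With $a=\eta u_{t_0}$, Jensen's inequality, Doob's maximal inequality and (4) give
$$\mathbb P\big(\sup_t\sup_Q\tilde\mu_t\ge a\big)\le e^{-a^2}\,\mathbb Ee^{a\sup_Qf}\le e^{-a^2/2+O(a)}\le T^{-c}.$$
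The expected number of contributing cells is $O(1+V_TT^{-c})$, so this case costs $o(V_T)$.

*Case 2: $\Delta_t\le1$.* If $n\le t<2n$, then $f(x_t)\ge(1-\eta)u_n-1$. By (4), the expected number of cells that meet $\mathcal X_{2n}$ and reach this level is $O(n^{2\eta})$. Summing over dyadic $n\le T$ gives $O(T^{2\eta})$ cells. By (6) and Lemma 2, each costs at most $T^{\theta_0+o(1)}$. The total is $o(V_T)$. $\square$

## D Proof of Theorem 3

Write $u=u_T$ and $V=V_T$. We first show that unresolved variance forces regret. We then extract admissible designs from the algorithm's queries.

**Lemma 6 (Hidden peaks).** *Fix $v\in(0,1)$, $q>1/v$ and $c_0>0$. Let $1\le s<t\le T$ with $t-s\ge T^{c_0}$. Let $\mathcal C$ be a deterministic family of cells, and let $N$ count its cells that contain some $x\in\mathcal X_s$ with $\sigma_t^2(x)>v$. Uniformly in these choices, as $T\to\infty$,*
$$\mathbb EN\le o(1)\,|\mathcal C|+\frac{T^{\theta q}}{t-s}\,\mathbb E(R_t-R_s).$$

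*Proof.* Choose $\eta>0$ with $q':=(1+3\eta)^2/v<q$. Let $\bar f$ be the average of $f(x_{s+1}),\dots,f(x_t)$. Regrets are nonnegative and $M_i\ge M_s$ for $i>s$, so
$$R_t-R_s\ge(t-s)(M_s-\bar f)_+.\tag{7}$$

Let $G$ be the event $\mathbb E[M_T\mid\mathcal F_t]\le(1+\eta)u$. Lemma 1 and Markov's inequality give $\mathbb P(G^c)=O(1/u)$. Likewise, each cell $Q$ satisfies
$$\mathbb P(\inf_Q\mu_t<-\eta u)\le\mathbb E\sup_Q|f|/(\eta u)=O(1/u).$$
Let $N'$ count those of the $N$ cells on which $\mu_t\ge-\eta u$. Then $\mathbb EN\le o(1)|\mathcal C|+\mathbb E[N'1_G]$.

Condition on a history in $G$ with $N'\ge1$. In each of the $N'$ cells, select a point of $\mathcal X_s$ with variance above $v$. The prior covariance matrix of these points has bounded row sums, hence bounded operator norm. The posterior covariance matrix is smaller in the semidefinite order, so its rows have bounded Euclidean norm.

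Since $q'>1$, we can fix $\delta>0$ with $2q'/(1+\delta)>1+q'$. Each selected point has posterior correlation above $\delta$ with only $O(1)$ others. We can thus keep $n\ge cN'$ points whose pairwise correlations are at most $\delta$.

Let $\xi_1,\dots,\xi_n$ be their standardised posterior errors, and put $a=(1+3\eta)u/\sqrt v$. Conditionally, for $i\ne j$,
$$\mathbb P(\xi_i>a)=T^{-\theta q'+o(1)},\qquad\mathbb P(\xi_i>a,\ \xi_j>a)\le e^{-a^2/(1+\delta)}=T^{-2\theta q'/(1+\delta)} .$$
As $n=O(T^\theta)$, Bonferroni's inequality gives $\mathbb P(\max_i\xi_i>a)\ge nT^{-\theta q'+o(1)}$. On this event, $M_s\ge(1+2\eta)u$.

Conditionally, $\bar f$ is Gaussian with mean at most $(1+\eta)u$. Its posterior variance is that of the realised design regarded as fixed. Comparing with the average of the observations bounds this variance by $\sigma^2/(t-s)$. So $\bar f>(1+\eta)u+1$ has probability at most $\exp(-T^{c_0}/2\sigma^2)$.

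It follows that $\mathbb E[(M_s-\bar f)_+\mid\mathcal F_t]\ge N'1_G\,T^{-\theta q}$ for large $T$. Take expectations and use (7). $\square$

*Proof of Theorem 3.* We may restrict attention to horizons along which $\mathbb ER_T=O(Vu)$. Fix $v\in(\theta,1)$ and $w>\theta/|\alpha|$. Let $D$ be the multiset of all $T$ queries. Call a cell *bad* if it contains some $x\in\mathcal X_T$ with
$$\text{(a)}\ \ \sigma_D^2(x)>v\qquad\text{or}\qquad\text{(b)}\ \ \sigma^2_{D\cap\{z:\,|z|_\infty\le|x|_\infty\}}(x)>w .$$

Steps 1 and 2 show that the expected number of bad cells is $o(V)$.

**Step 1: the interior.** Apply Lemma 6 to all cells meeting $\mathcal X_T$, with $s=\lfloor(1-\varepsilon)T\rfloor$, $t=T$ and $1/v<q<1/\theta$. The bound is $o(V)+O(T^{\theta q-1}Vu)=o(V)$. Only $O(\varepsilon V)$ cells meet $\mathcal X_T\setminus\mathcal X_s$. Letting $\varepsilon\to0$ settles type (a).

**Step 2: the frontier.** Type (b) is impossible if $w\ge1$. Otherwise fix $w'\in(\theta/|\alpha|,w)$, and discard the $O(\varepsilon^\theta V)$ cells meeting $\mathcal X_{\lceil\varepsilon T\rceil}$.

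For a small constant $h>0$, set $\tau=\lceil hT^{|\alpha|}\rceil$ and $t_j=T-j\tau$. Consider the windows $(t_{j+1},t_j]$ with $t_{j+1}\ge\varepsilon T/2$. There are $O(r_T)$ of them, and the boundary advances by at most $C_\varepsilon h$ in each.

Suppose $x$ lies in a remaining cell and satisfies (b). Choose $j\ge1$ with $r_{t_j}<|x|_\infty\le r_{t_{j-1}}$. All queries up to $t_j$ have sup norm below $|x|_\infty$, so $\sigma^2_{t_j}(x)>w$. The projection $x'$ of $x$ onto $\mathcal X_{t_{j+1}}$ lies on the boundary of that box, within distance $C_\varepsilon h$ of $x$. By (3), $\sigma^2_{t_j}(x')>w'$ if $h$ is small enough.

Let $N^{(j)}$ be the count in Lemma 6 for the window $(t_{j+1},t_j]$, the level $w'$, and the $O(r_T^{d-1})$ cells meeting $\partial\mathcal X_{t_{j+1}}$. The number of remaining cells of type (b) is at most $C\sum_jN^{(j)}$. With $1/w'<q<|\alpha|/\theta$, summing the lemma over the disjoint windows gives
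$$\sum_j\mathbb EN^{(j)}\le o(V)+T^{\theta q}\,\mathbb ER_T/\tau=o(V).\tag{8}$$
Letting $\varepsilon\to0$ settles type (b).

**Step 3: counting costly queries.** Fix a small $\eta>0$, and then $\zeta>0$ with $2d\zeta<\theta\eta^2$. Let $s=\lceil T/\log T\rceil$. Group the cells into cubic blocks of side $L=\lceil T^{2\zeta}\rceil=o(r_T)$. Keep the blocks that lie in $\mathcal X_T\setminus\mathcal X_s$ and within a single cone $K_e$. Their total volume is $(1-o(1))V$.

For a kept block $B\subset K_e$, let $B^\circ$ be the concentric closed cube of side $L-2\lceil T^\zeta\rceil-2$. On $B$ we have $|z|_\infty=\langle z,e\rangle$. Apply Lemma 4 to the designs in (a) and (b). For large $T$, it shows that $D\cap B$ is $(v+\eta,w+\eta)$-admissible, in direction $e$, for $B^\circ$ minus the bad cells. Adding $N_1(v,w)$ points per bad cell makes it admissible for all of $B^\circ$. By isotropy and the definition of $\Lambda$,
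$$|D\cap B|\ge\Lambda(v+\eta,w+\eta)\operatorname{vol}(B^\circ)-N_1(v,w)\cdot\#\{\text{bad cells in }B\}.\tag{9}$$

Let $E_B$ be the event that $\sup_Bf\le\eta u$ and $M_s\ge(1-2\eta)u$. By (4), the choice of $\zeta$ and Lemma 1, $\mathbb P(E_B)=1-o(1)$ uniformly in $B$. Every query in $B$ occurs after time $s$, so on $E_B$ it costs at least $(1-3\eta)u$. Multiply (9) by $1_{E_B}$, sum over the blocks, and use Steps 1 and 2:
$$\mathbb ER_T\ge(1-3\eta)\big(\Lambda(v+\eta,w+\eta)-o(1)\big)Vu .$$
Let $\eta\to0$, $v\downarrow\theta$ and $w\downarrow\theta/|\alpha|$, and apply Theorem 1. $\square$

## E Proof of Theorem 4

Let $\Omega$ be $\mathbb R^d$ or $\{z_1<0\}$. Since $S$ is bounded, the RKHS embeds continuously in $L^2$. The least-squares duality behind (1) therefore also gives
$$e_\Omega(\lambda):=\inf_{a\in C_c(\Omega)}\Big\{\operatorname{Var}\Big(f(0)-\int af\Big)+\frac1\lambda\int a^2\Big\}=\sup_g\Big\{2g(0)-\|g\|^2-\lambda\int_\Omega g^2\Big\}.\tag{10}$$
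By density, the infimum may be taken over $L^2(\Omega)$. Its objective equals $\int(|1-\hat a|^2S+|\hat a|^2/\lambda)$. For $\Omega=\mathbb R^d$, pointwise minimisation gives $e_s(\lambda)$.

For $\Omega=(-\infty,0)$ and a one-dimensional spectral density $s$, the Yovits–Jackson formula [18] states that the infimum is $\lambda^{-1}\int\log(1+\lambda s)$. For the half-space, take the Fourier transform in the last $d-1$ variables. The problem separates into one-dimensional problems with spectral densities $S(\cdot,\omega')$. Integrating their values over $\omega'$ gives $e_f(\lambda)$.

**Lower bound.** Let $D$ be admissible for $[0,\ell]^d$, and put $\lambda=|D|/(\sigma^2\ell^d)$. Use $g(\cdot-x)$ in (1) and average over $x\in[0,\ell]^d$. The average of $\sigma^{-2}\sum_{z\in D}g(z-x)^2$ is at most $\lambda\int g^2$. So (10) gives $e_s(\lambda)\le v$. Restricting the sum to $z_1\le x_1$ gives $e_f(\lambda)\le w$ in the same way. Hence $\lambda\ge\lambda^*$.

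**Upper bound.** Fix $\lambda>\lambda^*$. For the two choices of $\Omega$, pick functions $a$ in (10) with objective values strictly below $v$ and $w$ respectively. Take the lattice $h\mathbb Z^d$ with $h^{-d}=\lambda\sigma^2$, and use the weights $h^da(z-x)$ in (1).

As $\sigma\to\infty$, the resulting Riemann sums converge to those objective values, uniformly in $x$. So for large $\sigma$, the lattice points within a fixed distance of any cube are admissible for that cube. Thus $\Lambda(v,w)\le\lambda\sigma^2$. $\square$

## F Proof of Theorem 5

Use the windows and notation of Section D. Fix $w'>\theta/b$, and choose $\eta>0$ with $bw'>\theta(1+3\eta)^2$. We show that $\sum_j\mathbb EN^{(j)}=o(V)$ at this level $w'$.

Apply Doob's inequality to $\mathbb E[(M_T-u)_+\mid\mathcal F_i]$. With probability $1-o(1)$, it gives $\mu_i\le(1+\eta)u$ on $\mathcal X_T$ for all $i\le T$. Similarly, for each cell, with probability $1-o(1)$ we have $\mu_i\ge-\eta u$ on that cell for all $i\le T$. The exceptions contribute $o(V)$ to the expected sum.

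Suppose a non-exceptional cell is counted in $N^{(j)}$. Posterior variances decrease with time, so the maximal acquisition value is at least $(1+2\eta)u$ throughout window $j$. Every query $x_i$ in that window then satisfies
$$\sigma_{i-1}(x_i)\ge\eta u/\sqrt{\beta_i}\ge c.$$
By Lemma 2, there are only $O(V\log T)=o(T)$ such queries. They can fill only $o(T/\tau)=o(r_T)$ windows. Each window contributes $O(r_T^{d-1})$ cells, so the total is $o(V)$.

This estimate replaces (8). Step 2 of Section D now bounds the cells of type (b) for every $w>\theta/b$. With $v=w$, condition (a) implies condition (b). Step 3 and Theorem 1 complete the proof. $\square$
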